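# A direct proof of outer semicontinuity for abstract monotone maps and their enlargements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a set of real functions on a topological space $X$, with a topology at least as fine as that of pointwise convergence. Assume that every element of $L$ is lower semicontinuous and that the coupling $(x,v)\mapsto v(x)$ is upper semicontinuous. Burachik and Rubinov proved that representable $L$-monotone maps, their enlargements and $L$-maximal monotone maps then have closed graphs. They also proved the sequential version. We obtain all these assertions from one observation: each graph is, by its definition, the solution set of a system of inequalities with lower semicontinuous left-hand sides. The proof uses neither the Fitzpatrick representation theorem nor the lower semicontinuity of a representing function.

*2020 Mathematics Subject Classification.* 47H05; 52A01; 49J53.

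*Key words and phrases.* Abstract convexity, abstract monotonicity, enlargements, outer semicontinuity.

## 1. Introduction

In abstract convexity, a prescribed family $L$ of functions on $X$ replaces the dual space, and the evaluation $v(x)$ replaces the duality product [11]. Monotone operators make sense in this framework (see Levin [8]), and one may ask which of their classical properties survive. One of the most useful is outer semicontinuity, that is, closedness of the graph.

Burachik and Rubinov [4, Theorem 3.1] established this property for abstract monotone maps and their enlargements, under assumptions $(A_1)$–$(A_3)$ below. Their proof has three stages:

1. A representing function is shown to be lower semicontinuous [4, Remark 3.3].
2. An estimate along nets shows that an enlargement has closed graph. The map itself is recovered at $\varepsilon=0$.
3. Maximal maps are reduced to representable ones by extending Fitzpatrick's theorem [6] to the abstract setting [4, Example 3.2].

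Representations for general couplings were studied further in [1, 7, 10], but we know of no other proof of the full semicontinuity theorem.

Our aim is to prove that theorem, with no added hypotheses, directly from the definitions. We work with one defining inequality at a time. This replaces the first two stages by the fact that a finite sum of real lower semicontinuous functions is lower semicontinuous. It also makes the third stage unnecessary, since the definition of maximality already supplies inequalities of the required form.

The original proof is not long, and our ingredients are classical. Passing to the limit in the monotonicity inequality is the standard argument for maximal monotone operators in Hilbert space (see, e.g., [2]). The same device applies to the enlargement of Burachik, Iusem and Svaiter [3]. Our description of a maximal graph is the abstract form of the fact that such a graph equals its monotone polar (see [9]). The link between enlargements and convex functions is due to Burachik and Svaiter [5]. Our contribution is only to observe that the standard argument covers every abstract enlargement as well, so that a single step proves the whole theorem.

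Section 2 fixes the notation. Section 3 recalls the definitions from [4] and gives the proof. Section 4 applies the same step to approximate subdifferentials. No result from the literature is used, apart from elementary properties of semicontinuous functions.

## 2. Basic notation and definitions

Write $\mathbb R_+:=[0,+\infty)$ and $\mathbb R_{+\infty}:=\mathbb R\cup\{+\infty\}$. Throughout, $X$ is a topological space and $L\subset\mathbb R^X$ carries a topology. Products have the product topology. In [4], $X$ is a Hausdorff topological vector space, but we do not need this.

The graphs of $T:X\rightrightarrows L$ and $E:\mathbb R_+\times X\rightrightarrows L$ are
$$G(T):=\{(x,v): v\in Tx\},\qquad G(E):=\{(\varepsilon,x,v): v\in E(\varepsilon,x)\}.$$
A map is *outer semicontinuous* if its graph is closed. It is *sequentially outer semicontinuous* if its graph contains every limit of a sequence of its points.

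A function $h:X\times L\to\mathbb R_{+\infty}$ is *dual-abstract convex* if there is a set $S\subset X\times L\times\mathbb R$ such that
$$h(x,v)=\sup_{(y,u,c)\in S}\{u(x)+v(y)-c\}\qquad\text{for all }(x,v)\in X\times L.\tag{2.1}$$
It is equivalent to take for $S$ the whole support set of $h$, as in [4].

## 3. Abstract monotonicity

A map $T:X\rightrightarrows L$ is *$L$-monotone* if
$$u(x)+v(y)-v(x)\le u(y)\tag{3.1}$$
for all $(x,v),(y,u)\in G(T)$. It is *$L$-maximal monotone* if, in addition, no $L$-monotone map has a strictly larger graph. Note that (3.1) is symmetric in the two pairs and is an equality when they coincide.

We consider the following assumptions.

- $(A_1)$ For each $y\in X$, the function $v\mapsto v(y)$ is continuous on $L$.
- $(A_2)$ Each $u\in L$ is lower semicontinuous on $X$.
- $(A_3)$ The coupling $(x,v)\mapsto v(x)$ is upper semicontinuous on $X\times L$.

We write $(A_3)_s$ for sequential upper semicontinuity of the coupling. In [4], $(A_1)$ is imposed on the larger set $H$ of $L$-affine functions, and $L$ is also required to be closed in $H$. That version implies ours.

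### 3.1. Abstract enlargements

An $L$-monotone map $T$ is *representable* if some dual-abstract convex function $h$ *represents* it, in the sense that

- $(R_1)$ $h(x,v)\ge v(x)$ on $X\times L$;
- $(R_2)$ equality holds exactly on $G(T)$.

A map $E:\mathbb R_+\times X\rightrightarrows L$ is an *enlargement* of $T$ if

- $(E_1)$ for some $h$ representing $T$, we have $E(\varepsilon,x)=\{v\in L: h(x,v)\le v(x)+\varepsilon\}$ for all $(\varepsilon,x)$.

### 3.2. Outer semicontinuity

**Theorem 3.1** (Burachik and Rubinov). *Under $(A_1)$–$(A_3)$, the following maps are outer semicontinuous:*

(a) *every representable $L$-monotone map $T$, and every enlargement $E$ of $T$ in the sense of $(E_1)$;*

(b) *every $L$-maximal monotone map $T$.*

*Under $(A_1)$, $(A_2)$ and $(A_3)_s$, these maps are sequentially outer semicontinuous.*

*Proof.* For fixed $(y,u,c)\in X\times L\times\mathbb R$, consider the inequality
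$$u(x)+v(y)-v(x)-\varepsilon\le c\tag{3.2}$$
in the unknown $(\varepsilon,x,v)$. By $(A_2)$, $(A_1)$ and $(A_3)$ respectively, the terms $u(x)$, $v(y)$ and $-v(x)$ are real lower semicontinuous functions of the unknown. Hence the left-hand side is lower semicontinuous. *Any system of inequalities (3.2) therefore has a closed solution set*, and the same holds in $X\times L$ when $\varepsilon$ is fixed at $0$. Each graph in the statement is such a solution set:

(a) Let $h$ be as in $(E_1)$ and $S$ as in (2.1). Then $v\in E(\varepsilon,x)$ if and only if (3.2) holds for all $(y,u,c)\in S$. By $(R_1)$ and $(R_2)$, the same system with $\varepsilon=0$ defines $G(T)$.

(b) By monotonicity and maximality, $v\in Tx$ if and only if (3.1) holds for all $(y,u)\in G(T)$. These are the inequalities (3.2) with $\varepsilon=0$ and $c=u(y)$.

Under $(A_3)_s$, the left-hand side of (3.2) is sequentially lower semicontinuous, so the same solution sets are sequentially closed. $\square$

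**Remark 3.1.** The three assumptions enter the proof only through the following consequence.

- $(C)$ For every $(y,u)\in X\times L$, the function $(x,v)\mapsto u(x)+v(y)-v(x)$ is lower semicontinuous.

Thus $(C)$ alone gives outer semicontinuity in (a) and (b), and its sequential form gives sequential outer semicontinuity.

The next example, a perturbation of the classical duality on the line, shows that the lower semicontinuity of $h$ is not implicit in our argument.

**Example 3.1.** Let $X=\mathbb R$ and let $w$ be the characteristic function of the irrationals. Put $v_p(x):=w(x)+px$ and $L:=\{v_p:p\in\mathbb R\}$, with the topology of the parameter $p$. Both $(A_2)$ and $(A_3)$ fail. However, $(C)$ holds, because
$$v_q(x)+v_p(y)-v_p(x)=(q-p)x+py+w(y)$$
is continuous in $(x,p)$ for fixed $(y,q)$.

Here (3.1) reads $(p-q)(x-y)\ge0$, so $Tx:=\{v_x\}$ is $L$-monotone. The function
$$h(x,v_p):=\sup_{y,q\in\mathbb R}\Big\{v_q(x)+v_p(y)-w(y)-\frac{y^2+q^2}{2}\Big\}=v_p(x)+\frac{(x-p)^2}{2}$$
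represents $T$. By Remark 3.1, $T$ and all its enlargements are outer semicontinuous. Yet no function representing $T$ is lower semicontinuous: by $(R_2)$, its value along the continuous curve $x\mapsto(x,v_x)$ is $w(x)+x^2$.

## 4. Approximate subdifferentials

In [4, Corollary 3.1], outer semicontinuity of subdifferentials is deduced from their representation by means of the Fenchel–Moreau conjugate. Conjugation can be avoided too.

Let $Z\subset X$. A function $f:X\to\mathbb R_{+\infty}$ is *$H$-convex on $Z$* if there is a set $U\subset L\times\mathbb R$ such that
$$f(x)=\sup_{(u,\gamma)\in U}\{u(x)-\gamma\}\qquad\text{for all }x\in Z.\tag{4.1}$$
For $\varepsilon\ge0$ and $x\in Z$ with $f(x)<+\infty$, set
$$\partial_{L,Z,\varepsilon}f(x):=\{v\in L: v(y)-v(x)\le f(y)-f(x)+\varepsilon\ \text{ for all }y\in Z\}.$$
This set is taken to be empty when $f(x)=+\infty$. The case $\varepsilon=0$ is the subdifferential $\partial_{L,Z}f(x)$.

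**Corollary 4.1.** *Assume $(A_1)$–$(A_3)$, and let $f$ be $H$-convex on $Z$. Then the graphs of $(\varepsilon,x)\mapsto\partial_{L,Z,\varepsilon}f(x)$ and $x\mapsto\partial_{L,Z}f(x)$ are closed relative to $\mathbb R_+\times Z\times L$ and $Z\times L$, respectively. With $(A_3)_s$ in place of $(A_3)$, they are sequentially closed relative to these sets.*

*Proof.* Let $D:=\{y\in Z:f(y)<+\infty\}$. If $D$ is empty, so are both graphs. Otherwise, for $x\in Z$ we have $v\in\partial_{L,Z,\varepsilon}f(x)$ if and only if
$$f(x)+v(y)-v(x)-\varepsilon\le f(y)\qquad\text{for all }y\in D,$$
since these inequalities force $f(x)<+\infty$. By (4.1), this is the system (3.2) with $y\in D$, $(u,\gamma)\in U$ and $c=\gamma+f(y)$. The proof of Theorem 3.1 now applies. $\square$
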